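# EQUALITY IN THE NONSMOOTH SUM RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum rule for Clarke–Rockafellar subgradients in $\mathbf R^n$ is in general only an inclusion. Ward and Borwein showed that, under a constraint qualification, it is an equality when one summand is subdifferentially regular and the other is weakly regular. This paper determines what is actually required of a summand. A locally Lipschitzian function gives equality at a point with every regular lower semicontinuous function if and only if, along every arc leaving the point, its slope is nearly maximal on a set of positive upper density. With lower density, the same condition characterizes equality with every weakly regular function. Both conditions extend to lower semicontinuous functions, for which they remain sufficient under the constraint qualification. The lower semicontinuous functions that give equality with every regular Lipschitzian function are also characterized. Among Lipschitzian functions, the two new pairs of hypotheses are shown to be maximal on the line, but not in higher dimensions.

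**Key words.** upper subderivative, subgradient, sum rule, subdifferential regularity, weak regularity, density

**AMS(MOS) subject classifications.** Primary 49J52; secondary 26A27, 90C30.

## 1. Introduction

Throughout, $f,g:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ are lower semicontinuous (l.s.c.) and finite at a fixed point $x_0$, which we suppress from the notation. "Lipschitzian" means Lipschitzian near $x_0$. We write $B$ for the closed Euclidean unit ball and $[s]^+:=\max\{s,0\}$.

DEFINITION 1.1. The *Clarke tangent cone* $T_C(z_0)$ to a closed set $C$ at $z_0\in C$ consists of the vectors $w$ such that $\operatorname{dist}(z+hw,C)/h\to0$ as $z\to z_0$ in $C$ and $h\downarrow0$. The *upper subderivative* and the *subgradient set* of $f$ are
$$f^\uparrow(v):=\inf\{r\mid (v,r)\in T_{\operatorname{epi}f}(x_0,f(x_0))\},\qquad \partial f:=\{x^*\mid\langle v,x^*\rangle\le f^\uparrow(v)\ \ \forall v\}.$$

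The set $\partial f$ is nonempty exactly when $f^\uparrow(0)=0$, and $f^\uparrow$ is then its support function. For Lipschitzian $f$, the function $f^\uparrow$ is Clarke's generalized directional derivative, and it is finite and continuous [5].

DEFINITION 1.2. The *contingent* and *Ursescu derivatives* of $f$ are
$$f_+(v):=\sup_{\varepsilon>0}\,\liminf_{t\downarrow0}\,\inf_{|y-v|\le\varepsilon}\frac{f(x_0+ty)-f(x_0)}t,\qquad f_\square(v):=\sup_{\varepsilon>0}\,\limsup_{t\downarrow0}\,\inf_{|y-v|\le\varepsilon}\frac{f(x_0+ty)-f(x_0)}t .$$
Always $f_+\le f_\square\le f^\uparrow$. We call $f$ *regular* if $f_+=f^\uparrow$, and *weakly regular* if $f_\square=f^\uparrow$.

Ward and Borwein [11, Cor. 3.6] proved that the qualification
$$\operatorname{dom}f^\uparrow-\operatorname{dom}g^\uparrow=\mathbf R^n\tag{1.1}$$
implies
$$(f+g)^\uparrow\le f^\uparrow+g^\uparrow,\qquad \partial(f+g)\subset\partial f+\partial g.\tag{1.2}$$
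Condition (1.1) is automatic when either function is Lipschitzian. We say that $f$ and $g$ *add exactly* if $\partial(f+g)=\partial f+\partial g$. By [11, Prop. 6.5], this happens under (1.1) when one function is regular and the other is weakly regular.

We ask for the converse. Which functions add exactly with every regular function, and which with every weakly regular one? The natural guesses are the weakly regular functions in the first case and the regular functions in the second. Both are wrong. For instance, $|x|^2\sin(1/|x|)$ is not weakly regular at $0$, yet it adds exactly there with every weakly regular function.

For Lipschitzian $f$ the answer is as follows (Theorem 3.6). Consider all $v\ne0$, all $a<f^\uparrow(v)$, and all Lipschitzian curves $\gamma$ with $\gamma(0)=x_0$ and $\gamma'(t)\to v$ as $t\downarrow 0$. Then $f$ adds exactly with every regular l.s.c. function if and only if all the sets
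$$\{t>0\mid (f\circ\gamma)'(t)>a\}\tag{1.3}$$
have positive upper density at $0$. It adds exactly with every weakly regular l.s.c. function if and only if they all have positive lower density.

The paper is arranged as follows. In § 2 we introduce two directional derivatives that express these conditions for l.s.c. functions. In § 3 we prove an inequality that bounds cancellation in a sum, show that it is sharp when $f$ is Lipschitzian, and deduce the criteria above. Section 4 contains examples and applications. In § 5 we characterize the l.s.c. functions that add exactly with every regular Lipschitzian function. Thus the question for regular partners is settled both when $f$ is Lipschitzian and when the partner is. When neither is, our conditions are only sufficient. This and other limitations are the subject of § 6.

The classical condition for equality is regularity of both summands [5], [8], [9]. For Lipschitzian functions, weak regularity is also known as pseudo-regularity [4]. The inclusion in (1.2) has been extended to Banach spaces; see, for example, [6]. The closest necessary and sufficient condition for equality known to us is that of Tian and So [10, Thm. 4.11]. It treats a given difference of two convex piecewise affine functions in terms of their subgradient polytopes. The phenomena studied here do not occur in that class (Remark 4.4).

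Two of our tools are borrowed. The stepwise construction in § 3 adapts the Euler polygons of viability theory [2]. The infimum over polygons in § 5 is modeled on Rockafellar's treatment of cyclic monotonicity [7, § 24], and it resembles the width functions of [1].

## 2. Preliminaries

We will use the following results of Ward and Borwein.

THEOREM 2.1 ([11, Thm. 3.2, Prop. 6.2]). *Let $F:\mathbf R^n\to\mathbf R^m$ be continuous, and strictly differentiable at $x_0$ with derivative $A$. Let $f_1$ and $f_2$ be l.s.c. and finite at $x_0$ and $F(x_0)$ respectively, and take their derivatives at these points. Then $(f_2\circ F)_+\ge (f_2)_+\circ A$ and $(f_2\circ F)_\square\ge (f_2)_\square\circ A$. If*
$$A\operatorname{dom}f_1^\uparrow-\operatorname{dom}f_2^\uparrow=\mathbf R^m,\tag{2.1}$$
*then $(f_1+f_2\circ F)^\uparrow\le f_1^\uparrow+f_2^\uparrow\circ A$ and*
$$\partial(f_1+f_2\circ F)\subset\partial f_1+A^T\partial f_2.\tag{2.2}$$

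Assume (1.1). If $\partial f$ or $\partial g$ is empty, then $f$ and $g$ add exactly by (1.2). Otherwise, passing to support functions shows that they add exactly if and only if $(f+g)^\uparrow\ge f^\uparrow+g^\uparrow$.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Every bounded function on $(0,\infty)$ that tends to $0$ at $0$ lies below a modulus. Hence each $w\in T_C(z_0)$ has a modulus $\mu$ such that
$$\operatorname{dist}(z+hw,C)\le h\,\mu(|z-z_0|+h)\qquad(z\in C,\ h>0).\tag{2.3}$$

The next lemma is a standard metric regularity estimate (cf. [3]). We include its short proof.

LEMMA 2.2. *Let $C_1,C_2\subset\mathbf R^m$ be closed, let $z_0\in C_1\cap C_2$, and suppose $T_{C_1}(z_0)-T_{C_2}(z_0)=\mathbf R^m$. Then there is $\kappa>0$ such that, for all $z_1\in C_1$ and $z_2\in C_2$ near $z_0$, some $z\in C_1\cap C_2$ satisfies $|z-z_1|\le\kappa|z_1-z_2|$.*

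*Proof.* Choose finitely many $p_j\in T_{C_1}(z_0)$ and $q_j\in T_{C_2}(z_0)$ such that every unit vector is within $1/4$ of some $p_j-q_j$. Put $M:=1+\max_j\max\{|p_j|,|q_j|\}$.

Let $z_1,z_2$ be near $z_0$ with $d:=|z_1-z_2|>0$, and choose $j$ for the unit vector $(z_2-z_1)/d$. By (2.3) there are $z_1'\in C_1$ and $z_2'\in C_2$ within $d/8$ of $z_1+dp_j$ and $z_2+dq_j$ respectively. Then $|z_1'-z_2'|\le d/2$ and $|z_i'-z_i|\le Md$.

On repeating this step, each point moves by at most $2Md$ in all. The iteration can therefore be continued if it starts close enough to $z_0$, and the two sequences have a common limit. Take $\kappa:=2M$. $\square$

We now define the quantity that governs equality. It measures the total amount by which $f$ rises faster than the rate $a$, when the path may be chosen so as to avoid such rises.

DEFINITION 2.3. Let $v\in\mathbf R^n$ and $a\in\mathbf R$. Given a partition $0=t_0<t_1<\dots<t_N$, put $h_i:=t_i-t_{i-1}$. An *$\omega$-chain* over this partition is a sequence $x_0,x_1,\dots,x_N$ in $\operatorname{dom}f$, starting at the base point, with
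$$|x_i-x_{i-1}-h_iv|\le h_i\,\omega(t_i)\qquad(1\le i\le N).$$
Its *excess* up to time $t_i$ is
$$S_i:=\sum_{j\le i}\,[f(x_j)-f(x_{j-1})-ah_j]^+ .$$
A function $P:(0,\tau]\to[0,\infty)$ is an *excess bound* for $(f,v,a)$ if there is a modulus $\omega$ such that every partition with $t_N\le\tau$ carries an $\omega$-chain with $S_i\le P(t_i)$ for all $i\ge1$.

DEFINITION 2.4. Let $f^\sharp(v)$ be the infimum of those $a$ for which $(f,v,a)$ has an excess bound with $\lim_{t\downarrow0}P(t)/t=0$. Define $f^\flat(v)$ in the same way, with $\liminf$ in place of $\lim$.

Partitions with $N=1$ show that
$$f_+\le f^\flat\le f^\sharp,\qquad f_\square\le f^\sharp.\tag{2.4}$$

For Lipschitzian functions, chains can be replaced by curves. An *arc tangent to $v$* is a map $\gamma:[0,\tau]\to\mathbf R^n$ with $\gamma(0)=x_0$ such that, for some modulus $\omega$,
$$|\gamma(t)-\gamma(s)-(t-s)v|\le(t-s)\,\omega(t)\qquad(0\le s<t\le\tau).\tag{2.5}$$
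Equivalently, $\gamma$ is Lipschitzian and $\gamma'(t)\to v$ as $t\downarrow0$ outside a null set. We always take $\tau$ so small that the arc stays in a ball on which $f$ is Lipschitzian, and we put
$$V(t):=\int_0^t[(f\circ\gamma)'(s)-a]^+\,ds .\tag{2.6}$$

LEMMA 2.5. *Let $f$ be Lipschitzian. For each arc tangent to $v$, the function $V$ is an excess bound for $(f,v,a)$. Conversely, for each excess bound $P$ there is an arc tangent to $v$ with*
$$\limsup_{t\downarrow0}\frac{V(t)}t\le\limsup_{t\downarrow0}\frac{P(t)}t,\qquad \liminf_{t\downarrow0}\frac{V(t)}t\le\liminf_{t\downarrow0}\frac{P(t)}t .$$

*Proof.* For the first assertion take $x_i:=\gamma(t_i)$.

For the second, shrink $\tau$ so that all $\omega$-chains stay in a ball on which $f$ is Lipschitzian. Let $Q$ be a countable dense subset of $[0,\tau]$ that contains $0$ and a sequence realizing $\liminf P(t)/t$. Exhaust $Q$ by increasing finite sets $Q_k\ni0$, and let $x^k(t)$, $t\in Q_k$, be a chain as in Definition 2.3. Summing its steps shows that $x^k$ satisfies (2.5) on $Q_k$. A diagonal subsequence therefore converges on $Q$ to an arc $\gamma$ tangent to $v$.

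Fix $t>0$ in $Q$ and a partition of $[0,t]$ by points of $Q$. Since $[\,\cdot\,]^+$ is subadditive, the excess of $x^k$ over this partition is at most $P(t)$ for large $k$. By continuity the same holds for $\gamma$. The supremum over all such partitions is the positive variation of $s\mapsto f(\gamma(s))-as$ on $[0,t]$, which is $V(t)$. Thus $V\le P$ on $Q\setminus\{0\}$. Both inequalities follow, since $V$ is continuous. $\square$

The *upper* and *lower densities* of a measurable set $E\subset(0,\infty)$ are the upper and lower limits of $\operatorname{meas}(E\cap(0,t))/t$ as $t\downarrow0$. Since $(f\circ\gamma)'$ is bounded, there is a constant $C$ such that, for $a'>a$,
$$(a'-a)\operatorname{meas}\{s<t\mid(f\circ\gamma)'(s)>a'\}\le V(t)\le C\operatorname{meas}\{s<t\mid(f\circ\gamma)'(s)>a\}.$$
Together with Lemma 2.5 this gives the following.

COROLLARY 2.6. *If $f$ is Lipschitzian, then $f^\sharp(v)$ is the infimum of those $a$ for which the set (1.3) has upper density zero along some arc tangent to $v$. The same formula with lower density gives $f^\flat(v)$.*

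## 3. The main theorems and their corollaries

In the proofs we assume, after a translation, that $x_0=0$ and $f(0)=g(0)=0$. Our first theorem says that when $g$ cancels part of the slope of $f$, the excess of $f$ is bounded by the amount by which $g$ fails to be regular.

THEOREM 3.1. *Assume (1.1). Let $v\in\mathbf R^n$ and $a,b\in\mathbf R$ satisfy*
$$g^\uparrow(v)\le b,\qquad (f+g)^\uparrow(v)\le a+b.$$
*Then $(f,v,a)$ has an excess bound $P$ with*
$$\limsup_{t\downarrow0}\frac{P(t)}t\le b-g_+(v),\qquad\liminf_{t\downarrow0}\frac{P(t)}t\le b-g_\square(v).\tag{3.1}$$

*Proof.* Let $\mu$ be a modulus for which (2.3) holds both for $(v,b)$ on $\operatorname{epi}g$ and for $(v,a+b)$ on $\operatorname{epi}(f+g)$. For $x\in\operatorname{dom}f\cap\operatorname{dom}g$ and $h>0$, put
$$r(x,h):=|x|+|f(x)|+|g(x)|+h.$$

*Stage 1: a single step.* We claim that there are $K\ge1$ and $\delta>0$ with the following property. Whenever $r:=r(x,h)\le\delta$, some $x'\in\operatorname{dom}f\cap\operatorname{dom}g$ satisfies
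$$\begin{aligned}|x'-x-hv|&\le Kh\mu(r),\\ [f(x')-f(x)-ah]^++g(x')-g(x)-bh&\le Kh\mu(r).\end{aligned}\tag{3.2}$$

Put $\eta:=h\mu(r)$. By the choice of $\mu$, there is $y$ with $|y-x-hv|\le\eta$ and
$$f(y)+g(y)\le f(x)+g(x)+(a+b)h+\eta .$$
If $f(y)-f(x)\ge ah$, then $x':=y$ satisfies (3.2).

Suppose instead that $f(y)-f(x)<ah$. Consider the closed sets
$$C_1:=\{(z,\alpha,\beta)\mid f(z)\le\alpha\},\qquad C_2:=\{(z,\alpha,\beta)\mid g(z)\le\beta\}.$$
Their Clarke tangent cones at the origin are given by the same formulae with $f^\uparrow$ and $g^\uparrow$. By (1.1) the difference of these cones is $\mathbf R^{n+2}$, so Lemma 2.2 applies.

Choose $(y',\beta')\in\operatorname{epi}g$ within $\eta$ of $(x+hv,g(x)+bh)$. The points
$$z_1:=(y,\ f(x)+ah,\ g(x)+bh)\in C_1,\qquad z_2:=(y',\ f(x)+ah,\ \beta')\in C_2$$
are within $2\eta$ of each other, and they are near the origin if $\delta$ is small. Hence some $(x',\alpha,\beta)\in C_1\cap C_2$ lies within $2\kappa\eta$ of $z_1$. Then $|x'-x-hv|\le(2\kappa+1)\eta$, and
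$$f(x')\le f(x)+ah+2\kappa\eta,\qquad g(x')\le g(x)+bh+2\kappa\eta.$$
This proves the claim with $K:=4\kappa+1$. We decrease $\delta$ so that $K\mu(\delta)\le1$.

*Stage 2: iteration.* By lower semicontinuity there is a modulus $\lambda$ such that $f(x)\ge-\lambda(|x|)$ and $g(x)\ge-\lambda(|x|)$ on $B$. Put
$$c:=|v|+|a|+|b|+1,\qquad \rho(t):=4ct+2\lambda(ct),$$
and choose $\tau\le1/c$ with $\rho(\tau)\le\delta$.

Fix a partition with $t_N\le\tau$. Suppose that $x_1,\dots,x_i$ have been obtained from $x_0=0$ by Stage 1, with steps $h_1,\dots,h_i$. Summing (3.2) gives $|x_i|\le ct_i$ and $S_i+g(x_i)\le ct_i$. Writing $\lambda_i:=\lambda(ct_i)$, we obtain in turn
$$-\lambda_i\le g(x_i)\le ct_i,\qquad S_i\le ct_i+\lambda_i,\qquad -\lambda_i\le f(x_i)\le at_i+S_i\le2ct_i+\lambda_i .$$
Thus $r(x_i,h_{i+1})\le\rho(t_{i+1})\le\delta$, and the construction continues. It produces an $\omega$-chain with $\omega:=K\mu\circ\rho$.

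Summing (3.2) again, we find
$$|x_i-t_iv|\le t_i\omega(t_i),\qquad S_i\le bt_i-g(x_i)+t_i\omega(t_i).$$
Hence an excess bound is given by
$$P(t):=bt+t\omega(t)-m(t),\qquad m(t):=\inf\{g(x)\mid|x-tv|\le t\omega(t)\}.$$
Since $\omega(t)\to0$, Definition 1.2 gives $\liminf m(t)/t\ge g_+(v)$ and $\limsup m(t)/t\ge g_\square(v)$. This proves (3.1). $\square$

COROLLARY 3.2. *Assume (1.1), and let $g^\uparrow(v)$ be finite. Then*
$$\begin{aligned}(f+g)^\uparrow(v)&\ge f^\sharp(v)+g^\uparrow(v)&&\text{if $g$ is regular},\\ (f+g)^\uparrow(v)&\ge f^\flat(v)+g^\uparrow(v)&&\text{if $g$ is weakly regular}.\end{aligned}$$
*In particular, $f^\sharp\le f^\uparrow$.*

*Proof.* Apply Theorem 3.1 with $b:=g^\uparrow(v)$ and any real $a\ge(f+g)^\uparrow(v)-b$. For the last assertion take $g=0$. $\square$

DEFINITION 3.3. The function $f$ is *recurrent* if $f^\sharp=f^\uparrow$ and $f_\square$ is never $-\infty$. It is *persistent* if $f^\flat=f^\uparrow$ and $f_+$ is never $-\infty$.

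When $\partial f\ne\emptyset$, (2.4) and Corollary 3.2 yield
$$\text{regular}\Rightarrow\text{weakly regular}\Rightarrow\text{recurrent},\qquad\text{regular}\Rightarrow\text{persistent}\Rightarrow\text{recurrent}.\tag{3.3}$$
For l.s.c. functions, the next result therefore improves [11, Prop. 6.5] in two ways. Either hypothesis of that proposition can be relaxed if the other is kept.

THEOREM 3.4. *In the setting of Theorem 2.1, assume (2.1). Suppose that one of $f_1,f_2$ is regular and the other is recurrent, or that one is weakly regular and the other is persistent. Then equality holds in (2.2).*

*Proof.* We may assume that $\partial f_1$ and $\partial f_2$ are nonempty.

First let $F$ be the identity. Call the recurrent or persistent function $f$, and the other one $g$. If $g^\uparrow(v)$ is finite, Corollary 3.2 gives $(f+g)^\uparrow(v)\ge f^\uparrow(v)+g^\uparrow(v)$. If $g^\uparrow(v)=+\infty$, Definition 1.2 gives
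$$(f+g)_\square(v)\ge f_\square(v)+g_+(v)=+\infty\quad\text{or}\quad(f+g)_\square(v)\ge f_+(v)+g_\square(v)=+\infty$$
in the respective cases. So $(f+g)^\uparrow=f^\uparrow+g^\uparrow$.

For general $F$, put $u:=f_2\circ F$. Theorem 2.1 with $f_1$ replaced by $0$ gives $u^\uparrow\le f_2^\uparrow\circ A$. By strict differentiability, $F$ carries short $\omega$-chains for $(u,v,a)$ to $\omega'$-chains for $(f_2,Av,a)$ with the same excess, where $\omega'$ does not depend on the partition. Hence
$$u^\sharp\ge f_2^\sharp\circ A,\qquad u^\flat\ge f_2^\flat\circ A.$$
The corresponding inequalities for $u_+$ and $u_\square$ are in Theorem 2.1. It follows that $u^\uparrow=f_2^\uparrow\circ A$, and that $u$ inherits whichever of the four properties $f_2$ has.

Given $y\in\mathbf R^n$, write $Ay=Ap-q$ with $p\in\operatorname{dom}f_1^\uparrow$ and $q\in\operatorname{dom}f_2^\uparrow$. Then $p-y\in\operatorname{dom}u^\uparrow$, so $f_1$ and $u$ satisfy (1.1). By the first case, $(f_1+u)^\uparrow=f_1^\uparrow+f_2^\uparrow\circ A$. This gives the inclusion opposite to (2.2). $\square$

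When $f$ is Lipschitzian, Theorem 3.1 has an exact converse.

THEOREM 3.5. *Let $f$ be Lipschitzian, and let $v\ne0$, $a\in\mathbf R$ and $d_1,d_2\ge0$. The following are equivalent.*

(a) *There is an l.s.c. function $g$, finite at $x_0$, with*
$$g^\uparrow(v)\le0,\qquad(f+g)^\uparrow(v)\le a,\qquad g_+(v)\ge-d_1,\qquad g_\square(v)\ge-d_2 .$$

(b) *There is an arc tangent to $v$ with $\limsup_{t\downarrow0}V(t)/t\le d_1$ and $\liminf_{t\downarrow0}V(t)/t\le d_2$.*

*When these hold, $g$ can be chosen regular if $d_1=0$, and weakly regular if $d_2=0$. In either case it can be chosen with $g^\uparrow(v)=0$ and $\partial g\neq\emptyset$.*

*Proof.* Theorem 3.1 with $b=0$ and Lemma 2.5 show that (a) implies (b).

Assume (b), and shrink $\tau$ so that $\omega(\tau)\le|v|/2$ in (2.5). Then $|\gamma(t)-\gamma(s)|\ge|v||t-s|/2$. We may therefore define an l.s.c. function by
$$g(\gamma(t)):=-V(t)\quad(0\le t\le\tau),\qquad g:=+\infty\ \text{ off the arc}.$$
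The functions $g(\gamma(t))$ and $(f+g)(\gamma(t))-at$ are nonincreasing. Moreover, $\gamma(s+h)$ is within $h\omega(s+h)$ of $\gamma(s)+hv$. Moving forward along the arc thus shows that $(v,0)\in T_{\operatorname{epi}g}(0,0)$ and $(v,a)\in T_{\operatorname{epi}(f+g)}(0,0)$. This gives the first two inequalities in (a).

Suppose $\gamma(s)=ty$ with $|y-v|\le\varepsilon\le|v|$. Then $s\le4t$ and $|s-t||v|\le s\omega(s)+\varepsilon t$. Since $V$ is Lipschitzian, there is a constant $C$ such that
$$g(ty)/t\ge-V(t)/t-C(\varepsilon+\omega(4t)).$$
The other two inequalities in (a) follow.

Finally, $g_+(w)=+\infty$ if $w$ is not a nonnegative multiple of $v$. Also $g(x)\ge-C'|x|$ for some $C'$, so $g_+(0)=g^\uparrow(0)=0$. On the ray through $v$, positive homogeneity and (a) give $g_+=g^\uparrow=0$ if $d_1=0$, and $g_\square=g^\uparrow=0$ if $d_2=0$. $\square$

THEOREM 3.6. *Let $f$ be Lipschitzian.*

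(i) *The following are equivalent: $f$ adds exactly with every regular l.s.c. function; $f$ is recurrent; the set (1.3) has positive upper density for every $v\ne0$, every arc tangent to $v$ and every $a<f^\uparrow(v)$.*

(ii) *The same equivalences hold with "weakly regular," "persistent" and "lower density" in place of "regular," "recurrent" and "upper density."*

(iii) *For $v\neq0$,*
$$f^\sharp(v)=\inf\{(f+g)^\uparrow(v)-g^\uparrow(v)\mid g\text{ regular},\ g^\uparrow(v)\text{ finite}\}.$$
*The same infimum over weakly regular $g$ equals $f^\flat(v)$.*

*Proof.* Corollary 3.2 bounds the infima in (iii) from below. Lemma 2.5 and Theorem 3.5 bound them from above.

Since $f_+$ is finite and $f_+(0)=f^\uparrow(0)=0$, Corollary 2.6 identifies recurrence and persistence with the density conditions. These properties are sufficient for exact addition by Theorem 3.4.

If $f$ is not recurrent, then $f^\sharp(v)<f^\uparrow(v)$ for some $v\neq0$. Lemma 2.5 and Theorem 3.5 then supply a regular $g$ with $\partial g\neq\emptyset$ and $(f+g)^\uparrow(v)<f^\uparrow(v)+g^\uparrow(v)$. So $f$ and $g$ do not add exactly. The argument for persistence is the same. $\square$

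## 4. Application to particular classes of functions

In this section $x_0=0$.

*Example* 4.1. Let $f(x):=|x|^2\sin(1/|x|)$, with $f(0):=0$. Then $\partial f=B$ and $f^\uparrow(v)=|v|$, while $f_\square=0$. So $f$ is not weakly regular.

Along an arc tangent to $v\neq0$, the function $r(t):=|\gamma(t)|$ satisfies $r'(t)\to|v|$, and
$$(f\circ\gamma)'(t)=-|v|\cos(1/r(t))+o(1).$$
For $0<c<1$, the set $\{r\mid-\cos(1/r)>c\}$ has density $(\arccos c)/\pi>0$. A change of variable whose derivative tends to a positive constant preserves densities. Hence $f$ is persistent, and
$$\partial(f+g)=B+\partial g\quad\text{for every weakly regular l.s.c. }g .$$

*Example* 4.2. Let $E\subset(0,1)$ meet every interval $(0,t)$ in positive measure, and define $f_E:\mathbf R\to\mathbf R$ by $f_E(x):=\operatorname{meas}(E\cap(-\infty,x))$. Then $\partial f_E=[0,1]$. On the line, arcs are changes of variable of the kind just considered, so the four properties read as follows.

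| Property of $f_E$ | Equivalent condition on $E$ |
|---|---|
| regular | lower density $1$ |
| weakly regular | upper density $1$ |
| persistent | positive lower density |
| recurrent | positive upper density |

In particular, none of the implications in (3.3) can be reversed, and neither weak regularity nor persistence implies the other.

Theorem 3.6 shows that recurrence and persistence cannot be weakened. On the line, neither can the hypotheses with which they are paired.

COROLLARY 4.3. *A Lipschitzian function $g$ on $\mathbf R$ is regular if and only if it adds exactly with every recurrent Lipschitzian function. It is weakly regular if and only if it adds exactly with every persistent one.*

*Proof.* Theorem 3.4 gives one direction. Suppose that $g$ is not regular. After a reflection we may assume $g_+(1)<c<b:=g^\uparrow(1)$ for some $c$. Let $E$ be the set of small $t>0$ with $g'(t)\le c$. If $L$ is a Lipschitz constant for $g$, then
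$$g(t)-g(0)\ge ct-(L+|c|)\operatorname{meas}(E\cap(0,t)).$$
So $E$ has positive upper density, and $f_E$ is recurrent. Almost everywhere near $0$, we have $(f_E+g)'\le1+c$ on $E$ and $(f_E+g)'\le b+o(1)$ off $E$. Hence
$$(f_E+g)^\uparrow(1)\le\max\{1+c,b\}<1+b=f_E^\uparrow(1)+g^\uparrow(1).$$
If $g$ is not weakly regular, choose $c$ between $g_\square(1)$ and $b$. Then $E$ has positive lower density, and $f_E$ is persistent. $\square$

*Remark* 4.4. Suppose that $f$ is Lipschitzian and that, for each $v$, the derivative of $t\mapsto f(tv)$ has a limit as $t\downarrow0$. This holds for semialgebraic functions and for differences of convex functions. The limit is then $f_+(v)$, and the ray itself shows that $f^\sharp(v)\le f_+(v)$. All four properties therefore coincide. For such $f$, regularity is necessary for exact addition with every regular l.s.c. function.

For the pointwise maximum, in contrast with the sum, weak regularity is the exact condition.

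PROPOSITION 4.5. *Let $f$ be Lipschitzian with $f(0)=0$. The identity $(\max\{f,g\})^\uparrow=\max\{f^\uparrow,g^\uparrow\}$ holds for every weakly regular $g$ with $g(0)=0$ if and only if $f$ is weakly regular.*

*Proof.* Under (1.1), the inequality $\le$ is [11, Prop. 3.14]. If both functions are weakly regular, the opposite inequality follows from $(\max\{f,g\})_\square\ge\max\{f_\square,g_\square\}$.

Conversely, suppose $f_\square(v)<a<f^\uparrow(v)$ with $|v|=1$. Then $f(tv)\le at$ on some interval $[0,\tau]$. Let $M$ exceed both $|a|$ and a Lipschitz constant for $f$, and put
$$g(x):=\inf_{t\ge0}\{at+M|x-tv|\}.$$
This function is finite and sublinear, hence regular, and $g^\uparrow(v)=g(v)\le a$. For $x$ near $0$, the expression in braces is at least $f(x)$ when $t\le\tau$. When $t>\tau$, it is at least $(M-|a|)\tau-M|x|>f(x)$. Thus $\max\{f,g\}=g$ near $0$, and the identity fails at $v$. $\square$

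## 5. Lipschitzian partners

The partners constructed in Theorem 3.5 are finite only on an arc. We now let $f$ be any l.s.c. function and require $g$ to be Lipschitzian. Such a partner cannot confine attention to one arc, and the criterion involves all paths at once.

Normalize $x_0=0$ and $f(0)=0$. Fix $v\ne0$, $a\in\mathbf R$ and a modulus $\omega$. For $x\in\operatorname{dom}f$ and $h>0$, put $r:=|x|+|f(x)|+h$ and
$$e(x,h):=\inf\{[f(y)-f(x)-ah-h\omega(r)]^+\mid|y-x-hv|\le h\omega(r)\}.$$
Put $e(x,h):=0$ if $x\notin\operatorname{dom}f$. Enlarging $\omega$ can only decrease $e$.

DEFINITION 5.1. A *polygon* is a finite sequence $0=x_0,x_1,\dots,x_N$ in $\mathbf R^n$. Its *length* in a norm $\sigma$ is $\ell:=\sum_i\sigma(x_i-x_{i-1})$. Its *gain* $G$ is the sum of the numbers $e(x_{i-1},h_i)$ over those edges that have the form $x_i-x_{i-1}=h_iv$ with $h_i>0$.

The next theorem says that the slope of $f$ can be cancelled down to $a$ exactly when, in some norm, no short polygon gains appreciably more than its detour $\ell-\sigma(x_N)$.

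THEOREM 5.2. *For l.s.c. $f$, $v\ne0$ and $a\in\mathbf R$, the following are equivalent.*

(a) *Some regular Lipschitzian $g$ satisfies $(f+g)^\uparrow(v)\le a+g^\uparrow(v)$.*

(b) *There are a norm $\sigma$, a modulus $\omega$ and $\delta>0$ such that every polygon with $\ell\le\delta$ satisfies*
$$G\le\ell-\sigma(x_N)+\ell\,\omega(\ell).\tag{5.1}$$

*Consequently, if $\partial f\neq\emptyset$, then $f$ adds exactly with every regular Lipschitzian function if and only if* (b) *fails for all $v\ne0$ and all $a<f^\uparrow(v)$.*

*Proof.* Assume (a). Add to $g$ the convex function $x\mapsto g^\uparrow(-x)+|x|$. By (1.2) this preserves (a), and it turns $g^\uparrow$ into a norm $\sigma$. Only the behavior of $g$ near $0$ matters, so we may suppose that $g(0)=0$ and that $g$ is $L$-Lipschitzian on $\mathbf R^n$.

Since $g_+=g^\uparrow=\sigma$, compactness of the unit sphere yields a modulus $\nu$ such that every polygon with $\ell\le1$ satisfies
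$$\begin{aligned}g(x_N)&\ge\sigma(x_N)-\ell\nu(\ell),\\ D_i&:=(1+\nu(\ell))\,\sigma(x_i-x_{i-1})-g(x_i)+g(x_{i-1})\ge0 .\end{aligned}$$

Apply (2.3) to the vector $(v,a+\sigma(v))$ on $\operatorname{epi}(f+g)$. We obtain a modulus $\mu$ such that, for $x\in\operatorname{dom}f$ and $h>0$, some $y$ within $h\mu(r)$ of $x+hv$ satisfies
$$f(y)+g(y)\le f(x)+g(x)+h(a+\sigma(v))+h\mu(r).$$
Take $\omega:=(1+L)\mu+2\nu$. Since $g(y)\ge g(x+hv)-Lh\mu(r)$, it follows that
$$e(x,h)\le[h\sigma(v)-g(x+hv)+g(x)]^+.$$
Each edge therefore contributes at most $D_i$ to the gain, and
$$G\le\sum_iD_i=(1+\nu(\ell))\ell-g(x_N)\le\ell-\sigma(x_N)+2\ell\nu(\ell).$$
This proves (b).

Now assume (b). Put $\psi(\ell):=\int_0^{2\ell}\omega$. This function is convex and $C^1$, with $\psi'(0)=0$ and $\psi(\ell)\ge\ell\omega(\ell)$. For $x$ near $0$ define
$$g(x):=\inf\{2\ell+\psi(\ell)-G\mid\text{polygons with }x_N=x,\ \ell\le\delta\}.$$
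By (5.1), the quantity being minimized is at least $\ell+\sigma(x)$. Comparison with the polygon $0,x$ gives
$$2\sigma(x)\le g(x)\le2\sigma(x)+\psi(\sigma(x)).\tag{5.2}$$
It also shows that, for $x$ near $0$, only polygons with $\ell\le2\sigma(x)$ need be considered. Appending a short edge $w$ to these polygons yields
$$g(x+w)\le g(x)+\bigl(2+\psi'(2\sigma(x)+\sigma(w))\bigr)\sigma(w).\tag{5.3}$$
If $w=hv$ with $h>0$, then $e(x,h)$ may be subtracted on the right of (5.3). In particular $e(x,h)$ is finite.

By (5.2) and (5.3), $g$ is Lipschitzian near $0$ and $g^\uparrow\le2\sigma\le g_+$. So $g$, extended to a Lipschitzian function on $\mathbf R^n$, is regular with $g^\uparrow=2\sigma$.

For $x\in\operatorname{dom}f$ and small $r$, choose $y$ within $h\omega(r)$ of $x+hv$ such that
$$f(y)\le f(x)+ah+h\omega(r)+e(x,h)+h^2 .$$
Add this to the strengthened form of (5.3), and use the Lipschitz property of $g$. The terms $e(x,h)$ cancel, and we get
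$$(f+g)(y)\le(f+g)(x)+h\bigl(a+2\sigma(v)+o(1)\bigr)\qquad\text{as }r\to0.$$
If $(x,\alpha)\to(0,0)$ in $\operatorname{epi}(f+g)$, then $f(x)\to0$, because $f$ is l.s.c. and $g$ is continuous. Hence $(v,a+2\sigma(v))\in T_{\operatorname{epi}(f+g)}(0,0)$, which is (a).

For the last assertion it remains to treat $v=0$. Applying (1.2) to $f=(f+g)+(-g)$ gives $(f+g)^\uparrow(0)\ge f^\uparrow(0)=0$, so equality cannot fail there. $\square$

## 6. Limitations of the density criteria

In Theorem 3.6, arcs cannot be replaced by rays, and l.s.c. partners cannot be replaced by Lipschitzian ones. A single example shows both.

*Example* 6.1. In $\mathbf R^2$, let $d$ be the distance to the $C^1$ curve $\Gamma:=\{(s,|s|^{3/2})\mid s\in\mathbf R\}$. Let $u$ be the function of Example 4.1, and put
$$f:=\max\{-d,\min\{u,d\}\}.$$
Then $f^\uparrow(v)\le|v|$. If $v$ is off the horizontal axis, then $f=u$ near $0$ on every arc tangent to $v$. Thus $f^\flat(v)=f^\uparrow(v)=|v|$ for such $v$. By Corollary 3.2 and continuity in $v$, the function $f$ adds exactly with every weakly regular Lipschitzian function.

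On the horizontal axis we have $d(s,0)\ge|s|^{3/2}/2$ for small $s$. So $f=u$ near $0$ on every ray, and the density conditions hold along all rays.

However, $f=0$ on $\Gamma$. The indicator function $g$ of $\Gamma$ is regular, and
$$\partial(f+g)=\{0\}\times\mathbf R\ \ne\ [-1,1]\times\mathbf R=\partial f+\partial g .$$

Next, both parts of Corollary 4.3 are special to the line.

PROPOSITION 6.2. *If $n\ge2$, there is a Lipschitzian function $g$ on $\mathbf R^n$ that is not weakly regular at $0$ but adds exactly there with every recurrent Lipschitzian function.*

*Proof.* Let $(v_j)$ be dense in the unit sphere. We construct finite families $\mathcal B_1,\mathcal B_2,\dots$ of closed balls, all pairwise disjoint. Let $U_j$ be the union of the balls chosen before stage $j$. Choose $0<\delta_j<1/j$ so that
$$N_j:=\{x\mid0<\operatorname{dist}(x,U_j)\le2\delta_j\}$$
has measure at most $2^{-j}$.

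Take finitely many lines parallel to $v_j$, none through $0$, such that each point of $B$ is within $\delta_j^2$ of one of them. Let $\mathcal B_j$ consist of disjoint balls that are centered on these lines and miss $U_j$. We choose them so that their diameters cover the part of the lines in $2B\setminus U_j$, apart from a set of length at most $\delta_j/3$.

The radii may be as small as we please. Since $n\ge2$, the total volume tends to $0$ with the largest radius. We may therefore arrange that:

(i) each radius is at most $\delta_j/24$, and at most $|x|^2$ for every $x$ in the ball;

(ii) the integral of $|x|^{-n}$ over the union of $\mathcal B_j$ is at most $2^{-j}$.

Let $g$ be the distance to the complement of the union of all the open balls. Then $g$ is $1$-Lipschitzian and $0\le g(x)\le|x|^2$, so $g_\square=0$. On the first half of each diameter chosen at stage $j$, the slope of $g$ in the direction $v_j$ is $1$.

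Let $Z$ be the set of points of $B$ that lie in none of the balls and in only finitely many $N_j$. By (ii) and the Borel–Cantelli lemma, $\int_{B\setminus Z}|x|^{-n}dx<\infty$. In polar coordinates, this shows that $\{t\mid tw\in Z\}$ has density $1$ for almost every unit vector $w$.

Now let $f$ be recurrent and Lipschitzian. For almost every such $w$, the function $f$ is differentiable at $tw$ for almost all small $t$. Fix one of these vectors $w$, and let $\varepsilon>0$. By recurrence, there are points $x\in Z$ arbitrarily near $0$ at which $f$ is differentiable and $\langle\nabla f(x),w\rangle>f^\uparrow(w)-\varepsilon$. Take $x$ so near $0$ that all slopes of $f$ near $x$, in directions near $w$, are at most $f^\uparrow(w)+\varepsilon$.

Let $j\to\infty$ along a subsequence with $v_j\to w$. On one of the lines of stage $j$, take a segment $I_j$ of length $\delta_j$ that starts within $\delta_j^2$ of $x$. For large $j$ it misses $U_j$, because $x\notin U_j\cup N_j$. By (i), $g$ then has slope $1$ on at least a quarter of $I_j$.

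The mean slope of $f$ on $I_j$ tends to $\langle\nabla f(x),w\rangle$. For large $j$ it is thus within $2\varepsilon$ of the upper bound $f^\uparrow(w)+\varepsilon$. Consequently, the mean slope of $f$ on the part of $I_j$ where $g$ has slope $1$ is at least $f^\uparrow(w)-7\varepsilon$. Letting $x\to0$ and then $\varepsilon\to0$, we obtain
$$(f+g)^\uparrow(w)\ge f^\uparrow(w)+1 .$$
By continuity this holds for all unit vectors $w$. The case $f=0$ gives $g^\uparrow=|\cdot|\neq g_\square$. The general case then shows that $f$ and $g$ add exactly. $\square$

*Remark* 6.3. For non-Lipschitzian $f$, recurrence is not necessary for exact addition with all regular partners that satisfy (1.1). Let $f$ be the indicator function of the union of the coordinate axes in $\mathbf R^2$. Then $\operatorname{dom}f^\uparrow=\{0\}$, while $f^\sharp$ vanishes on the axes, so $f$ is not recurrent.

If $g$ satisfies (1.1) and $\partial g\neq\emptyset$, then $\partial g$ is bounded, and so $g$ is Lipschitzian [5, § 2.9]. Applying (1.2) to $(f+g)+(-g)$ then gives $\partial(f+g)=\mathbf R^2=\partial f+\partial g$. A necessary and sufficient condition covering all pairs that satisfy (1.1), with neither function Lipschitzian, is not obtained here.

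## REFERENCES

[1] G. ALBERTI, M. CSÖRNYEI AND D. PREISS, *Differentiability of Lipschitz functions, structure of null sets, and other problems*, in Proc. International Congress of Mathematicians (Hyderabad, 2010), Vol. III, pp. 1379–1394.

[2] J.-P. AUBIN AND A. CELLINA, *Differential Inclusions*, Springer-Verlag, Berlin, 1984.

[3] J. M. BORWEIN, *Stability and regular points of inequality systems*, J. Optim. Theory Appl., 48 (1986), pp. 9–52.

[4] J. M. BORWEIN AND W. B. MOORS, *Essentially smooth Lipschitz functions*, J. Funct. Anal., 149 (1997), pp. 305–351.

[5] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, John Wiley, New York, 1983.

[6] A. JOURANI AND L. THIBAULT, *Extensions of subdifferential calculus rules in Banach spaces*, Canad. J. Math., 48 (1996), pp. 834–848.

[7] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[8] ———, *Directionally Lipschitzian functions and subdifferential calculus*, Proc. London Math. Soc., 39 (1979), pp. 331–355.

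[9] R. T. ROCKAFELLAR AND R. J-B WETS, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[10] L. TIAN AND A. M.-C. SO, *Testing approximate stationarity concepts for piecewise affine functions*, arXiv:2501.03224, 2025.

[11] D. E. WARD AND J. M. BORWEIN, *Nonsmooth calculus in finite dimensions*, SIAM J. Control Optim., 25 (1987), pp. 1312–1340.
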